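# The Return on a Client's Own Privacy in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) with heterogeneous differential privacy (DP) lets each client choose its privacy level, and a better personalized model has been suggested as the reward for choosing a weaker one. We ask how large this reward can be under the best possible protocol. We consider Bayesian federated linear regression in dimension $d$, where the server makes one public release and each client is tested on its own secret subspace of dimension $k$. In a high-dimensional regime, we determine with the sharp constant the least excess risk of a client as a function of its own $\epsilon$. When $k=d$, even opting out of DP gives no first-order gain. When $k\ll d$, the excess risk can be multiplied by $k/d+D$ and by nothing smaller, where $D\le1$ solves $D-1-\log D=2\epsilon/k$. We also find all the excess risks that can be attained simultaneously when the less private clients' subspaces have total dimension $o(d)$. The bounds are attained by a new algorithm, FedSteer, which spends a client's budget on moving the other clients' privacy noise out of that client's subspace.

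## 1 Introduction

Clients in a federated system need not all want the same privacy. Aldaghri, Mahdavifar and Beirami [1] proposed a setup in which clients are private by default and may opt out. Their algorithm, FedHDP, combines weighted averaging with the personalization method Ditto [2]. They report that a client who opts out ends up with a better personalized model, and they present this as an incentive. That finding concerns one algorithm, and it leaves open how much a client's own choice can be worth to that client. A client can already use its own data without noise. A weaker guarantee therefore helps it only by changing what it learns about everyone else's data.

Later work on heterogeneous DP has mostly measured the accuracy of one common estimate. This includes optimal rates for mean estimation [3, 4], limits on the benefit of personalized budgets [5], and games in which participants choose their privacy levels [6]. There, the accuracy gained from a weaker guarantee is shared by everyone.

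The closest work is that of Aliakbarpour et al. [7] on billboard algorithms, which publish one output that each user personalizes locally. For bounded losses, they show that a non-participant's error is at most $e^\epsilon$ times a participant's, plus $\delta$. They also introduce indexed mean estimation, where each user wants one secret coordinate of a mean, and find the order of its billboard error for $\epsilon\le1$. Our loss is a rotation-invariant, $k$-dimensional version of theirs. Two older lines of work are also related. The matrix mechanism [8] fits the noise to a public workload. Analyst privacy [9, 10] protects an analyst's queries from other analysts, but answers each analyst separately. To our knowledge, none of this work determines how a user's accuracy depends on its own privacy level.

### Organization & Our Contributions

- In Section 2, we give the setup. It keeps the data model of [1] and adds a test subspace for each client.
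- In Section 3, we state the exact return on a client's own privacy, from the default level to a full opt-out. Until it saturates, the return is governed by $e^{-2\epsilon/k}$, where the argument of [7] would allow $e^{-\epsilon}$. We then state the exact trade-off among many clients.
- In Section 4, we present FedSteer, which attains both results. Its guarantees hold for worst-case inputs, with clipping accounted for.

Proofs are in the appendix.

## 2 Privacy Guarantees and Objectives

**Federated linear regression:** There are $N$ clients. The global parameter is $\phi\sim\mathcal N(0,s^2I_d)$. The parameter of client $j$ and its local least-squares estimate are

$$\phi_j=\phi+\mathcal N(0,\tau^2I_d),\qquad X_j=\phi_j+\mathcal N(0,\alpha^2I_d),$$

with independent noises, scaled so that $\alpha^2+\tau^2=1$. This is the model of [1, 2] with a proper prior.

Client $j$ also knows the covariance $P_j$ of its test features. We take $P_j$ to be a uniformly random orthogonal projector of rank $k_j$, independent of everything else, and write $\kappa_j=k_j/d$. The client's record is $Z_j=(X_j,P_j)$. Ranks and privacy levels are public.

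**Privacy guarantees:** A protocol $\mathcal M$ is any randomized map from a list $Z$ of records, some possibly empty, to a public output $Y$. For example, $Y$ may be the whole sequence of global models in a multi-round algorithm. As in [1], privacy for client $j$ compares $\mathcal M(Z)$ with $\mathcal M(Z^{-j})$, where $Z^{-j}$ has record $j$ emptied. The following must hold for every $Z$, with the two laws in either order.

- A *default* client $j\in\mathcal C_{\rm p}$ requires $\rho$-zCDP [11]: the Rényi divergence of each order $\gamma>1$ is at most $\gamma\rho$.
- A *relaxed* client $j\in\mathcal C_{\rm r}$ requires only $(\epsilon_j,\delta)$-DP, with $\epsilon_0\le\epsilon_j\le\infty$, where $\epsilon_0=\rho+2\sqrt{\rho\log(1/\delta)}$. The choice $\epsilon_j=\infty$ is opting out.

Such a protocol is called *valid*. We set $\epsilon_j=\epsilon_0$ for default clients.

We use these facts from [11]. The $\rho$-zCDP guarantee implies $(\epsilon_0,\delta)$-DP and a KL divergence of at most $\rho$. It holds when standard Gaussian noise is added to a vector whose change has squared norm at most $2\rho$. Its parameter adds under adaptive composition, and it is preserved by post-processing and data-independent mixing.

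**Objectives:** Client $j$ computes $\theta_j$ from $(Y,Z_j)$. Let $R_j$ be the least possible value of $k_j^{-1}\mathbb E\|P_j(\theta_j-\phi_j)\|^2$. The loss of [1] is the case $k_j=d$.

Let $T=\sum_iX_i$. The posterior mean of $\phi_j$ given all records is $\tau^2X_j+\alpha^2T/(N+s^{-2})$. By orthogonality,

$$R_j=\underbrace{\alpha^2\tau^2+\frac{\alpha^4}{N+s^{-2}}}_{\text{risk without privacy}}+\frac{\alpha^4d}{2\rho(N+s^{-2})^2}\,\mathcal E_j,\qquad 
\mathcal E_j=\frac{2\rho}{dk_j}\,\mathbb E\big\|P_j\big(T-\mathbb E[T\mid Y,Z_j]\big)\big\|^2 .$$

We call $\mathcal E_j$ the *privacy penalty* of client $j$. It is scaled so that averaging with isotropic Gaussian noise, followed by Ditto, has penalty $1+o(1)$.

**Asymptotic regime:** Let $m=|\mathcal C_{\rm r}|$ and $k_*=\min_jk_j$. Throughout, $s,\alpha,\rho>0$ are fixed and $N\to\infty$ with

$$m=o(N),\qquad (m+1)d=o(N^2),\qquad \delta\le1/N,\qquad \log(1/\delta)=o(k_*).\tag{1}$$

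The first two conditions say that the default clients, even after noising, reveal much more about $\phi$ than the relaxed clients do. One example is $d=N^{3/2}$, $m\le N^{1/4}$, $\delta=N^{-2}$ and $k_*\ge\log^2N$. In this example, if the data are homogeneous ($\tau=0$), the privacy term dominates $R_j$ under isotropic noise. All $o(1)$ terms are uniform over clients, privacy levels and protocols.

## 3 Analyzing the Return on a Client's Own Privacy

For $0<D\le1$ and $\kappa=k/d$, define

$$\Psi_k(D)=\frac k2\log\frac1D+\frac{d-k}2\log\frac{d-k}{d-kD},\qquad G_\kappa(D)=\kappa+\frac{(1-\kappa)^2D}{1-\kappa D}.$$

When $k=d$, the second term of each expression is read as zero. The function $\Psi_k$ decreases from $\infty$ to $0$. Let $D_k(\epsilon)$ be its inverse, with $D_k(\infty)=0$, and put $D_j=D_{k_j}(\epsilon_j)$.

Since $G_\kappa(0)=\kappa$, $G_\kappa(1)=1$ and $0\le G_\kappa'\le1$, we have

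$$\max(\kappa,D)\le G_\kappa(D)\le\kappa+D.\tag{2}$$

### 3.1 Optimal Local Estimate for One Client

**Theorem 1 (Return on own privacy).** *For every client $j$,*

$$\inf_{\mathcal M\ \mathrm{valid}}\mathcal E_j=(1+o(1))\,G_{\kappa_j}(D_j).$$

The two functions reflect two constraints. The default clients' privacy limits the total precision of the release, summed over all directions. Client $j$'s own privacy limits how unevenly that precision can be divided between its subspace and the rest, since an uneven division is evidence about $P_j$.

### 3.2 Extension to Multiple Clients

**Theorem 2 (Attainable penalties).** *Suppose $\sum_{j\in\mathcal C_{\rm r}}k_j=o(d)$. For $x\in(0,\infty)^N$, let*

$$\Phi(x)=\max_{j\in[N]}\frac{D_j}{x_j}+\sum_{j\in\mathcal C_{\rm r}}\frac{\kappa_j}{x_j}.$$

*Every valid protocol satisfies $\Phi(\mathcal E_1,\dots,\mathcal E_N)\le1+o(1)$. Conversely, if $\Phi(x)\le1$, then one valid protocol has $\mathcal E_j\le(1+o(1))x_j$ for all $j$.*

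### 3.3 Privacy-Utility Trade-off

**Clients tested in every direction:** We have $G_1=1$. Under the loss of [1] and in regime (1), no protocol can give an opted-out client a first-order improvement over what it could attain at the default level. The gains reported in [1] concern a fixed algorithm at finite sizes.

**Clients tested on a subspace:** Lemma 3 in Appendix A gives

$$1-D_k(\epsilon)\le2\sqrt{\epsilon/k},\qquad e^{-1-2\epsilon/k}\le D_k(\epsilon)\le e^{-2\epsilon/k}.$$

By (2), a constant-factor gain needs $\epsilon$ proportional to $k$. The level $\epsilon=\frac k2\log(d/k)$ is already within a factor of two of opting out. Table 1 evaluates the formula.

*Table 1: The value of $\epsilon/k$ needed to reach a given penalty.*

| Penalty | $0.9$ | $0.75$ | $0.5$ | $0.2$ |
|---|---|---|---|---|
| $k/d\to0$ | 0.0027 | 0.019 | 0.097 | 0.40 |
| $k/d=0.1$ | 0.0030 | 0.022 | 0.120 | 0.63 |
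| $k/d=0.5$ | 0.0062 | 0.059 | $\infty$ | unattainable |

**Effect on other clients:** In the setting of Theorem 2, if $\sum_{j\in\mathcal C_{\rm r}}\kappa_j/D_j\to0$, all clients attain their individual optima at once. The default clients then lose nothing to first order.

Larger rewards come at a cost to others. Suppose the $m$ relaxed clients have rank $k$ and opt out, and the default clients must have penalty at most a fixed $x_0>1$. The best common penalty for the opted-out clients is then

$$(1+o(1))\,\frac{mk}d\cdot\frac{x_0}{x_0-1}.$$

Opted-out clients therefore compete for the same precision, and doubling their number doubles the penalty of each.

## 4 FedSteer: Federated Learning with Steered Noise

FedSteer adds Gaussian noise whose variance is smaller on the subspaces of a set $\mathcal A\subseteq\mathcal C_{\rm r}$ of *steering* clients. To protect the other clients, it must then discard any update that is large on one of these subspaces. Discarding many updates would reveal the subspace, so the server privately checks that it has discarded only a few. This check follows propose-test-release [12], and the centering step follows CoinPress [13].

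Set

$$\ell=\sqrt{k_*\log(1/\delta)},\quad \zeta=e^{-\ell},\quad \eta=\Big(\frac d{N^2}+\frac{\ell}{k_*}\Big)^{1/4},\quad \rho'=(1-\eta)\rho,\quad v=\frac{(1+\eta)d}{2\rho'}.$$

By (1), $\eta\to0$, $\zeta=o(\delta)$ and $\zeta=N^{-\omega(1)}$. Let $C_0^2=2(1+s^2)d$, and define $a$ by $\Pr(\mathcal N(0,1)>a)=\zeta$.

A *design* consists of the set $\mathcal A$, numbers $c_j\ge0$ that vanish outside $\mathcal A$, and numbers $b_A>0$ for $A\subseteq\mathcal A$. It defines the matrices

$$\Lambda_A=b_AI+\sum_{j\in A}c_jP_j.$$

> **Algorithm 1: FedSteer**
>
> **At server:**
> 1. Empty each record in $\mathcal A$ independently with probability $\zeta$. Let $A$ be the clients in $\mathcal A$ whose records are nonempty. Ignore empty records below.
> 2. Clip each $X_i$ to norm $C_0$, sum, add $\mathcal N(0,\frac{C_0^2}{2\eta\rho}I)$, and divide by $N$. Call the result $z$, and put $\tilde X_i=X_i-z$.
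> 3. Flag $i$ if $\|\tilde X_i\|^2>(1+\eta)d$, or if $\|P_j\tilde X_i\|^2>(1+\eta)k_j$ for some $j\in A$. Let $h$ be the number of flagged clients, and $F$ the sum of the unflagged $\tilde X_i$.
> 4. If $\sqrt{2\rho'}\,h+\mathcal N(0,1)>a$, abort and publish $Y=0$.
> 5. Otherwise publish $Y=Nz+F+\mathcal N(0,v\Lambda_A^{-1})$.
>
> **At client $j$:** return $\theta_j=\tau^2X_j+\alpha^2Y/(N+s^{-2})$.

The client's step is Ditto with regularization $\alpha^2/\tau^2$. Appendix B.3 gives the designs that attain Theorems 1 and 2.

## 5 Conclusion

We determined what a client can gain by weakening its own privacy guarantee in federated linear regression. To first order, the entire gain comes from letting the public noise depend on the client's task. It is zero for a client tested in all directions, and otherwise it is an explicit function of $\epsilon/k$ and $k/d$. Gaussian noise with a suitable covariance attains it, and no multi-round or nonlinear protocol does better.

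## Appendix: Organization & Contents

- Appendix A proves the lower bounds in Theorems 1 and 2.
- Appendix B analyzes FedSteer and proves the matching upper bounds.
- Appendix C discusses broader impact and limitations.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## A Theoretical Derivations for the Lower Bounds

### A.1 Preliminaries

For $D<1$, we use the abbreviations

$$w=\frac{1-\kappa}{1-\kappa D},\qquad t=wD.\tag{3}$$

They lie in $[0,1]$ and satisfy $w=1-\kappa+\kappa t$ and $G_\kappa(D)=\kappa+(1-\kappa)t$.

**Lemma 3 (Properties of $\Psi_k$).** *We have*

$$\tfrac k2(D-1-\log D)\le\Psi_k(D)\le\tfrac k2\log(1/D).$$

*Moreover, let $a_1,a_2\ge0$ satisfy $a_1\log d\to0$ and $a_2\to0$. If $\epsilon'\le(1+a_1)\epsilon+a_2k$, then*

$$D_k(\epsilon')\ge(1-o(1))D_k(\epsilon)-d^{-2},\qquad G_\kappa(D_k(\epsilon'))\ge(1-o(1))\,G_\kappa(D_k(\epsilon)).$$

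*Proof.* The second term of $\Psi_k$ is nonpositive. It is at least $-k(1-D)/2$ because $\log x\ge1-1/x$. This gives the first display.

The function $y\mapsto\Psi_k(e^{-y})$ is convex, since $-\log(1-\kappa e^{-y})=\sum_{n\ge1}\kappa^ne^{-ny}/n$. It vanishes at $0$ and is positive afterwards. Its inverse $y(\epsilon)$ is therefore increasing and concave with $y(0)=0$, so

$$y(\epsilon')\le(1+a_1)y(\epsilon)+y(a_2k).$$

The first display gives $y(a_2k)\to0$. If $D_k(\epsilon)\ge d^{-2}$, then also $a_1y(\epsilon)\to0$, and the bound on $D_k(\epsilon')$ follows. Otherwise that bound is trivial. The last claim follows from $0\le G_\kappa'\le1$, from (2), and from $\kappa\ge1/d$. ∎

In particular, $D_j\to1$ for default clients.

### A.2 The Total Precision of a Release

Fix a valid protocol and a client $j$. Let $B=\mathcal C_{\rm p}\setminus\{j\}$, $n=|B|$ and $\nu=\sqrt{k_*}$. Let $g\sim\mathcal N(0,I_d)$ be independent of everything else. Define

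$$\mathcal F=\big((P_i)_{i\in[N]},(X_i)_{i\notin B}\big),\qquad O=(Y,\mathcal F),$$

$$W=\sqrt{\frac{2\rho}d}\Big(\sum_{i\in B}X_i+\sqrt\nu\,g\Big),\qquad S=\sqrt{\frac d{2\rho\nu}}\ \mathbb E[g\mid W,O].$$

Gaussian integration by parts in $g$ shows that $S$ is the negative score of $W$ given $O$. That is, for smooth $f:\mathbb R^d\to\mathbb R^d$ with bounded derivative,

$$\mathbb E[\langle S,f(W)\rangle\mid O]=\mathbb E[\operatorname{div}f(W)\mid O].\tag{4}$$

For $i\notin B$, put $u_i=k_i^{-1}\mathbb E\|P_i(W-\mathbb E[W\mid O])\|^2$. The next lemma is a fingerprinting argument [14, 15] in which the constant is kept.

**Lemma 4 (Precision budget).** *We have $\mathbb E[\|S\|^2\mid\mathcal F]\le(1+o(1))d$. For every $i\notin B$,*

$$\mathbb E\|P_iS\|^2\ge k_i/u_i\qquad\text{and}\qquad u_i\le(1+o(1))\mathcal E_i.$$

*Proof.* For the first claim, condition throughout on $\mathcal F$. Then $\phi\sim\mathcal N(\phi_0,I/\pi_0)$ for some $\phi_0$, with $\pi_0\le s^{-2}+m+1$. Put

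$$U_0=\pi_0(\phi-\phi_0),\qquad U_i=X_i-\phi-g/\sqrt\nu\quad(i\in B).$$

The vector $\sum_{i\in B}(X_i-\phi)-U_0$ is a constant multiple of $\phi-\mathbb E[\phi\mid Z]$, so it has mean zero given $(Z,Y,g)$. Hence

$$\frac n{\sqrt\nu}\,\mathbb E[g\mid W,O]=\mathbb E\Big[U_0-\sum_{i\in B}U_i\ \Big|\ W,O\Big].\tag{5}$$

Fix $i\in B$ and let $\mathcal G_i=(\mathcal F,\phi,W,(X_l)_{l\ne i})$. Given $\mathcal G_i$, the vector $X_i$ is Gaussian with precision $(1+1/\nu)I$, and $U_i$ is its negative score. Thus $U_i\sim\mathcal N(0,(1+1/\nu)I)$ given $\mathcal G_i$.

The law $\mathcal M(Z^{-i})$ is determined by $\mathcal G_i$, and $\mathrm{KL}(\mathcal M(Z)\|\mathcal M(Z^{-i}))\le\rho$. Therefore $I(X_i;Y\mid\mathcal G_i)\le\rho$. Any law with mean $\mu$ has KL divergence at least $\|\mu\|^2/(2\sigma^2)$ from $\mathcal N(0,\sigma^2I)$, so

$$\mathbb E\big\|\mathbb E[U_i\mid Y,\mathcal G_i]\big\|^2\le2\rho(1+1/\nu).$$

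Since $(W,O)$ is a function of $(Y,\mathcal G_i)$, the same bound holds for $\mathbb E[U_i\mid W,O]$. Also $\mathbb E\|U_0\|^2=\pi_0d$. By (5), the $L^2$ norm of $\mathbb E[g\mid W,O]/\sqrt\nu$ is at most

$$\sqrt{2\rho(1+1/\nu)}+\sqrt{\pi_0d}/n,$$

which is $\sqrt{2\rho}+o(1)$ by (1). This proves the first claim.

Next take $f(x)=P_i(x-\mathbb E[W\mid O])$ in (4). Cauchy–Schwarz gives $k_i^2\le k_iu_i\,\mathbb E\|P_iS\|^2$, which is the second claim. In particular,

$$u_i\ge(1-o(1))\kappa_i.\tag{6}$$

Finally, $\mathbb E[T\mid Y,Z_i]-\sum_{l\notin B}X_l$ is a function of $O$. Using it to estimate $\sum_{l\in B}X_l$ gives $u_i\le\mathcal E_i+2\rho\nu/d$. The last term is $o(\kappa_i)$, so (6) gives the third claim. ∎

### A.3 The Precision Available to One Client

We now show that a release cannot be much more accurate on the range of $P_j$ than elsewhere. The difficulty is that the client's estimate may depend on $P_j$ in an arbitrary way. We eliminate the estimate by taking differences of many independent posterior samples. Multi-point arguments of a related kind appear in integral geometry [16]. Our change of measure follows the max-information method [17].

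For $V\in\mathbb R^{d\times L}$ with $L\le d$, write $\Theta(V)=\det(V^\top V)^{1/L}/(d+L)$.

**Lemma 5 (Small-ball bound).** *If $V$ is fixed, $P$ is a uniformly random projector of rank $k$, and $0<D<1$, then*

$$\Pr\big(\|PV\|_F^2<kLD\,\Theta(V)\big)\le e^{-L\Psi_k(D)}.$$

*Proof.* The event is empty if $\Theta(V)=0$. By AM–GM it is also empty if $k=d$. Otherwise scale so that $\Theta(V)=1$. The squared singular values of $V$ are then $(d+L)\sigma_l$, with $\sigma_1\ge\dots\ge\sigma_L$ and $\prod_l\sigma_l=1$. By rotation invariance, we may fix $P$ and replace $\|PV\|_F^2$ by

$$Q=(d+L)\sum_l\sigma_l\|Pq_l\|^2,$$

where $q_1,\dots,q_L$ come from Gram–Schmidt applied to independent standard Gaussian vectors $\xi_1,\dots,\xi_L$.

The Gram–Schmidt coefficients are independent of each other and of $q$. The off-diagonal ones are standard normal, and the $l$-th diagonal one is $\chi_{d-l+1}$. Hence

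$$\mathbb E[\xi_l\xi_l^\top\mid q]=(d-l+1)q_lq_l^\top+\sum_{i<l}q_iq_i^\top.$$

It follows that $\mathbb E[\|\xi_l\|^2\mid q]=d$. Because the $\sigma_l$ decrease, it also follows that $\mathbb E[\sum_l\sigma_l\|P\xi_l\|^2\mid q]\le Q$.

Take $w>0$ from (3) and $\lambda=1/D-w>0$. Conditional Jensen gives

$$
\begin{aligned}
\mathbb E\,e^{-\lambda Q/2-(w-1)dL/2}
&\le\prod_l\mathbb E\,e^{-\frac12\left(\lambda\sigma_l\|P\xi_l\|^2+(w-1)\|\xi_l\|^2\right)}\\
&=w^{-(d-k)L/2}\prod_l(w+\lambda\sigma_l)^{-k/2}\\
&\le w^{-(d-k)L/2}D^{kL/2}=e^{-L\Psi_k(D)}.
\end{aligned}
$$

The last inequality uses convexity of $y\mapsto\log(w+\lambda e^y)$. Since $\lambda kD+(w-1)d=0$, the exponent on the left is positive whenever $Q<kLD$. Markov's inequality finishes the proof. ∎

In the rest of this subsection, write $P,k,\epsilon,u$ for $P_j,k_j,\epsilon_j,u_j$. Set

$$L=\lceil d^{1/4}\rceil,\qquad D'=D_k\big((1+1/L)(\epsilon+\log N)\big).$$

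By (1), $L\delta\to0$ and $\log N=o(k)$. So Lemma 3 applies to $D'$ and $D_j$.

**Lemma 6 (Limit on steering).** *Let $M$ be a symmetric matrix determined by $O$, with $0\preceq M\preceq I$ and $\operatorname{tr}M\ge\beta d$ for a deterministic $\beta\in[0,1]$. Then*

$$\mathbb E\|MS\|^2\ge(\beta^2-o(1))\,\frac{dD'}u.$$

*Proof.* We may assume $\epsilon<\infty$ and $\beta d>L+1$, since the claim is otherwise trivial. Given $O$, draw independent copies $W_0,\dots,W_L$ of $W$. Let $V$ have the columns

$$V_l=\sqrt{\tfrac l{l+1}}\Big(W_l-\frac1l\sum_{i<l}W_i\Big),\qquad l=1,\dots,L.$$

Then $\mathbb E\|PV\|_F^2=kLu$.

*Step 1: Lemma 5 survives the dependence between $P$ and $V$.* Let $\mathbb P$ be the law of $(O,W)$. Let $\mathbb Q$ be its law when the server is run on $Z^{-j}$. Write $O=(P,O')$. Under $\mathbb Q$, the projector $P$ is uniform and independent of $(O',W)$. By the privacy of client $j$, the measure $\min(\mathbb P,e^\epsilon\mathbb Q)$ has mass at least $1-\delta$.

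Let $p$ and $q$ be the densities of $O$ under $\mathbb P$ and $\mathbb Q$, relative to a common measure. Disintegrate $\min(\mathbb P,e^\epsilon\mathbb Q)$ as $p(o)K(dx\mid o)$. The kernel $K$ satisfies

$$K(\cdot\mid o)\le\mathbb P(\cdot\mid o),\qquad K(\cdot\mid o)\le e^\epsilon\,\frac{q(o)}{p(o)}\,\mathbb Q(\cdot\mid o').$$

Consider the measure

$$\mathbf 1\{p(o)\ge q(o)/N\}\;p(o)\prod_{l=0}^LK(dx_l\mid o).$$

It is dominated by the law of $(O,W_0,\dots,W_L)$. By a union bound, its mass is at least $1-1/N-(L+1)\delta$. It is also dominated by

$$e^{(L+1)\epsilon}N^L\;q(o)\prod_{l=0}^L\mathbb Q(dx_l\mid o').$$

Under the probability measure $q(o)\prod_l\mathbb Q(dx_l\mid o')$, the projector $P$ is uniform and independent of all the copies, so Lemma 5 applies. The event $\Omega=\{\|PV\|_F^2\ge kLD'\Theta(V)\}$ therefore satisfies

$$\Pr(\Omega^c)\le\frac1N+(L+1)\delta+e^{(L+1)\epsilon}N^Le^{-L\Psi_k(D')}=\frac2N+(L+1)\delta=o(1).$$

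By Cauchy–Schwarz,

$$u\ge D'\,\mathbb E[\Theta(V)\mathbf 1_\Omega]\ge\frac{(1-o(1))D'}{\mathbb E[\Theta(V)^{-1}]}.\tag{7}$$

*Step 2: The copies span a large volume.* Let $r_l$ be the distance from $W_l$ to the affine hull of $W_0,\dots,W_{l-1}$. Gram–Schmidt gives $\det(V^\top V)=(L+1)^{-1}\prod_lr_l^2$. By AM–GM,

$$\Theta(V)^{-1}\le(d+L)(L+1)^{1/L}\,\frac1L\sum_lr_l^{-2}.\tag{8}$$

We bound $\mathbb E\,r_l^{-2}$ by the usual proof of Hardy's inequality. Condition on $O$ and $W_0,\dots,W_{l-1}$. Let $\Pi$ project onto the orthogonal complement of the directions of their affine hull, so that $\Pi$ has corank at most $L-1$. For $\varsigma>0$, let

$$f(x)=\frac{My}{\|y\|^2+\varsigma},\qquad y=\Pi(x-W_0).$$

At $x=W_l$ we have $\|y\|=r_l$, and

$$\operatorname{div}f=\frac{\operatorname{tr}(M\Pi)}{r_l^2+\varsigma}-\frac{2y^\top My}{(r_l^2+\varsigma)^2}\ge\frac{\beta d-L-1}{r_l^2+\varsigma},\qquad \langle S,f\rangle\le\frac{\|MS\|}{\sqrt{r_l^2+\varsigma}},$$

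where $S$ is evaluated at $(W_l,O)$. Apply (4), remove the conditioning, use Cauchy–Schwarz, and let $\varsigma\downarrow0$. This gives

$$\mathbb E\,r_l^{-2}\le\frac{\mathbb E\|MS\|^2}{(\beta d-L-1)^2}.$$

Combine this with (7) and (8), using $L\to\infty$ and $L=o(d)$. ∎

### A.4 Proofs of the Lower Bounds

*Proof of the lower bound in Theorem 1.* Write $\kappa=\kappa_j$, and take $w,t$ from (3) at $D=D'$. Let $M=tP_j+(I-P_j)$, which has trace $wd$. Lemmas 4 and 6 give

$$(1+o(1))d\ge\mathbb E\|S\|^2=\mathbb E\|MS\|^2+(1-t^2)\,\mathbb E\|P_jS\|^2\ge\frac d{u_j}\Big(w^2D'+\kappa(1-t^2)-o(D')\Big).$$

Now

$$w^2D'+\kappa(1-t^2)=t(1-\kappa+\kappa t)+\kappa-\kappa t^2=G_\kappa(D'),$$

and $D'\le G_\kappa(D')$ by (2). Hence $u_j\ge(1-o(1))G_\kappa(D')$. Lemma 4 replaces $u_j$ by $\mathcal E_j$, and Lemma 3 replaces $D'$ by $D_j$. ∎

*Proof of the lower bound in Theorem 2.* Fix any client $j$ and use the variables of Appendix A.2. Let $k_{\rm r}=\sum_{i\in\mathcal C_{\rm r}}k_i$ and $J=\sum_{i\in\mathcal C_{\rm r}}P_i$. Let $M$ project onto the kernel of $J$, so that $\operatorname{tr}M\ge d-k_{\rm r}=(1-o(1))d$.

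We claim that $\mathbb E\|M+J\|\le1+o(1)$. This is clear if $m=0$. Otherwise $\|M+J\|=\|J\|$. Realize $P_i$ as the projector onto the column space of a standard Gaussian $d\times k_i$ matrix $\Gamma_i$. Then $\mathbb E[\Gamma_i\Gamma_i^\top\mid P_i]=dP_i$. The concatenation $\Gamma$ of these matrices satisfies the standard bounds $\mathbb E\|\Gamma\|\le\sqrt d+\sqrt{k_{\rm r}}$ and $\operatorname{Var}\|\Gamma\|\le1$. By Jensen, $\mathbb E\|J\|\le\mathbb E\|\Gamma\|^2/d\le1+o(1)$.

Since $M+J$ is determined by $\mathcal F$, Lemmas 4 and 6 give

$$(1+o(1))d\ge\mathbb E\|MS\|^2+\sum_{i\in\mathcal C_{\rm r}}\mathbb E\|P_iS\|^2\ge(1-o(1))\,d\Big(\frac{D'}{u_j}+\sum_{i\in\mathcal C_{\rm r}}\frac{\kappa_i}{u_i}\Big).$$

By Lemma 3 and (6), $D'/u_j\ge(1-o(1))D_j/u_j-o(1)$. Replace each $u_i$ by $\mathcal E_i$ using Lemma 4, and maximize over $j$. ∎

## B Theoretical Derivations for FedSteer

Call a design *admissible* if the following hold for all values of the projectors.

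1. For every $A\subseteq\mathcal A$, we have $b_A\ge d^{-3}$ and $\operatorname{tr}\Lambda_A\le d$.
2. For every $j\in A\subseteq\mathcal A$, the matrix $H=\Lambda_A^{-1/2}\Lambda_{A\setminus j}\Lambda_A^{-1/2}$ satisfies

$$\|H\|\le\frac1\eta,\qquad\|H-I\|_F^2\le\frac{k_j}\eta,\qquad\frac12\big(\operatorname{tr}(H-I)-\log\det H\big)\le\epsilon_j-\eta k_j.\tag{9}$$

### B.1 Privacy

**Lemma 7 (Validity).** *For all large $N$, FedSteer with an admissible design is valid.*

*Proof.* Any vector $x$ that passes the tests of step 3 for a set $A$ satisfies

$$x^\top\Lambda_Ax/v\le(1+\eta)\operatorname{tr}\Lambda_A/v\le2\rho'.\tag{10}$$

*Clients outside $\mathcal A$.* Condition on the coins of step 1. Step 2 is $\eta\rho$-zCDP. Given $z$, the output is obtained by adding standard Gaussian noise to the pair

$$\big(\sqrt{2\rho'}\,h,\ v^{-1/2}\Lambda_A^{1/2}F\big)$$

and post-processing. The matrix $\Lambda_A$ does not depend on this client's record. Emptying the record changes only the first component if it is flagged, and only the second if it is not. By (10), the change has squared norm at most $2\rho'$. Composition gives $\rho$-zCDP, which suffices for both types of client.

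*A client $j\in\mathcal A$.* The left side of the last inequality in (9) is nonnegative, so $\epsilon_j\ge\eta k_j\ge\ell$. Step 1 gives $\mathcal M(Z)\ge e^{-\ell}\mathcal M(Z^{-j})$ as measures. This proves one direction of the guarantee.

For the other direction, condition on the coins of step 1. We may assume that $j\in A$. Use primes for the run on $Z^{-j}$. It suffices to show that the log-likelihood ratio of $(z,\text{abort decision},Y)$ is at most $\epsilon_j$ with probability at least $1-\delta$ in the run on $Z$. We bound its three parts in turn.

- The contribution of $z$ is Gaussian with mean and variance $O(1)$. It is $O(\sqrt\ell)$ except with probability $\zeta$.
- Given $z$, the primed run has fewer records and fewer tests, so $0\le h'\le h$. It aborts with probability at least $\zeta$, so an abort contributes at most $\ell$. Not aborting contributes at most $0$.
- If $\sqrt{2\rho'}\,h>2a$, step 5 is reached with probability at most $\zeta$. Since $a\le\sqrt{2\ell}$, we may assume $h=O(\sqrt\ell)$ in step 5.

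In the last case, $F-F'$ is a signed sum of at most $h+1$ vectors, each passing the tests for $A\setminus j$. By (10), the vector $\Delta=v^{-1/2}\Lambda_{A\setminus j}^{1/2}(F-F')$ has norm $O(\sqrt\ell)$. Write the noise of step 5 as $\sqrt v\,\Lambda_A^{-1/2}\xi$, with $\xi$ standard Gaussian. The contribution of $Y$ is

$$-\tfrac12\log\det H+\tfrac12\xi^\top(H-I)\xi+\big\langle\Lambda_{A\setminus j}^{1/2}\Lambda_A^{-1/2}\xi,\Delta\big\rangle+\tfrac12\|\Delta\|^2.$$

The Hanson–Wright inequality [18] states that, for any matrix $C$, we have $|\xi^\top C\xi-\operatorname{tr}C|=O(\|C\|_F\sqrt\ell+\|C\|\ell)$ except with probability $2e^{-\ell}$. The linear term is a centered Gaussian with variance at most $\|H\|\|\Delta\|^2$. It is therefore $O(\ell/\sqrt\eta)$ except with probability $\zeta$.

By (9), except with probability $5\zeta\le\delta$, the total is at most

$$\epsilon_j-\eta k_j+O\big(\sqrt{k_j\ell/\eta}+\ell/\eta\big).$$

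Since $\ell\le\eta^4k_j$, the last term is $O(\eta^{3/2}k_j)$. The total is thus at most $\epsilon_j$ for large $N$. ∎

### B.2 Personalized Local Estimates

**Lemma 8 (Accuracy).** *With an admissible design, $\mathcal E_j\le(1+o(1))/(b_{\mathcal A}+c_j)$ for every $j$.*

*Proof.* Let $\Omega$ be the event that no record is emptied, clipped or flagged, and that the server does not abort. We first show that $\Pr(\Omega^c)=N^{-\omega(1)}$. Below, $c>0$ is an absolute constant.

Some record is emptied with probability at most $N\zeta$. Some record is clipped with probability at most $Ne^{-cd}$.

If neither happens, $\tilde X_i$ equals $X_i-T/N$ minus the centering noise. The latter vector is centered, isotropic Gaussian, and independent of the projectors. Its variance per coordinate is at most $1+O(d/(\eta N^2))=1+O(\eta^3)$. By the chi-square tail bound, each of the at most $N(N+1)$ tests fails on it with probability at most $e^{-c\eta^2k_*}$.

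With no flags, the server aborts with probability $\zeta$. Since $\eta^2k_*\ge\ell\gg\log N$, these bounds sum to $N^{-\omega(1)}$.

On $\Omega$, we have $Y-T=\sqrt v\,\Lambda_{\mathcal A}^{-1/2}\xi$. Also $\mathbb E\|Y-T\|^4=N^{O(1)}$, because $b_A\ge d^{-3}$ and $d\le N^2$. Estimating $T$ by $Y$ and using Cauchy–Schwarz on $\Omega^c$ gives

$$\mathcal E_j\le\frac{2\rho v}{dk_j}\,\mathbb E\operatorname{tr}(P_j\Lambda_{\mathcal A}^{-1})+N^{-\omega(1)}.$$

Here $2\rho v/d\to1$. Since $\Lambda_{\mathcal A}\succeq b_{\mathcal A}I+c_jP_j$, the trace is at most $k_j/(b_{\mathcal A}+c_j)$. The additive term is negligible because $b_{\mathcal A}+c_j\le d$. ∎

### B.3 Optimality of FedSteer

Put

$$\bar D_j=\max\big\{D_{k_j}\big((\epsilon_j-\eta k_j)_+\big),\ d^{-2}\big\}.$$

By Lemma 3 and (2),

$$\bar D_j\le(1+o(1))(D_j+d^{-2}),\qquad G_{\kappa_j}(\bar D_j)\le(1+o(1))\,G_{\kappa_j}(D_j).\tag{11}$$

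Default clients have $\bar D_j=1$ for large $N$. Whenever $\bar D_j<1$, we have $\Psi_{k_j}(\bar D_j)\le\epsilon_j-\eta k_j$.

*Proof of the upper bound in Theorem 1.* Drop the subscript $j$ from $k$, $\kappa$ and $\bar D$. If $\bar D=1$ or $\kappa>1-\eta$, then $G_\kappa(D_j)=1-o(1)$. In that case the design $\mathcal A=\emptyset$, $b_\emptyset=1$ suffices.

Otherwise, take $w,t$ from (3) at $\bar D$, and let $G=G_\kappa(\bar D)$. Choose

$$\mathcal A=\{j\},\qquad b_{\{j\}}=\frac tG,\qquad c_j=\frac{1-t}G,\qquad b_\emptyset=\frac{\bar D}G.$$

Then $\operatorname{tr}\Lambda_{\{j\}}=d$, and $b_\emptyset\le1$ by (2). Both values of $b$ are at least $(1-\kappa)\bar D\ge d^{-3}$.

The matrix $H$ has eigenvalue $\bar D$ with multiplicity $k$, and $1/w$ with multiplicity $d-k$. Hence

$$\operatorname{tr}H=d,\qquad-\tfrac12\log\det H=\Psi_k(\bar D),\qquad\|H\|\le\frac1{1-\kappa},\qquad\|H-I\|_F^2\le\frac k{1-\kappa}.$$

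So the design is admissible. Lemmas 7 and 8 give a valid protocol with $\mathcal E_j\le(1+o(1))G$, and (11) finishes the proof. ∎

*Proof of the upper bound in Theorem 2.* Suppose $\Phi(x)\le1$. Then $1/x_j\le d$ for all $j$ and large $N$. Put

$$b=\max\Big\{d^{-2},\ \max_j\frac{\bar D_j}{x_j}\Big\},\qquad \tilde c_j=\Big(\frac1{x_j}-b\Big)_+,\qquad\mathcal A=\{j:\tilde c_j>0\}.$$

Every $j\in\mathcal A$ has $\bar D_j<1$, so $\mathcal A\subseteq\mathcal C_{\rm r}$. By (11), there is $\beta=1+o(1)$ with $b+\sum_j\kappa_j\tilde c_j\le\beta$. Take $c_j=\tilde c_j/\beta$, and $b_A=b/\beta$ for all $A$. The first admissibility condition holds.

For $j\in A$, we have $H=I-c_j\Lambda_A^{-1/2}P_j\Lambda_A^{-1/2}$. At most $k_j$ of its eigenvalues differ from $1$. Since $\Lambda_A\succeq b_AI+c_jP_j$, they lie between $b/(b+\tilde c_j)=bx_j\ge\bar D_j$ and $1$. Thus $\|H\|\le1$ and $\|H-I\|_F^2\le k_j$. By Lemma 3,

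$$\tfrac12\big(\operatorname{tr}(H-I)-\log\det H\big)\le\tfrac{k_j}2\big(\bar D_j-1-\log\bar D_j\big)\le\Psi_{k_j}(\bar D_j)\le\epsilon_j-\eta k_j.$$

So the design is admissible. Since $b_{\mathcal A}+c_j\ge1/(\beta x_j)$ for all $j$, Lemmas 7 and 8 finish the proof. ∎

## C Broader Impact & Limitations

The rewards described here require $\epsilon$ proportional to the dimension of the client's task, which is a weak guarantee. They can also raise the error of clients who remain private. A server that offers accuracy in exchange for privacy should disclose both facts.

The theorems are first-order statements in regime (1). They do not cover bounded $k$, such as the single-coordinate problem of [7]. They also do not cover the case where the relaxed clients' data alone rival the private average. Theorem 2 leaves open the joint trade-off when the relaxed subspaces have total dimension comparable to $d$. Finally, we assume a trusted server, one public output and uniformly random test subspaces. Private replies from the server, or subspaces that are predictable in advance, would change the answer.
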